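# Selfish RAT Selection under Throughput-Fair Sharing Can Force Exponentially Many Handovers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many handovers user-centric selection of radio access technologies (RATs) needs when all users select. Rates are fixed, and users move one at a time, each only to raise its own throughput. Under throughput-fair sharing, the usual model of 802.11, this process is known to reach an equilibrium. We construct networks of $N$ users, initially in equilibrium, in which one arrival forces $2^{\Omega(N)}$ handovers under every order of moves. Each user hears at most two base stations and rates differ by a factor $O(N)$. The bound survives relative estimation errors and hysteresis of size $c/N$, for an absolute constant $c>0$. We also show that computing any equilibrium reachable from a given association is PSPACE-hard. Both results apply verbatim to selfish load balancing on unrelated machines. In contrast, under time-fair sharing, every order ends after $O(N)$ handovers on networks of bounded degree, whatever the rates.**

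## I. Introduction

In a heterogeneous network (HetNet), a user can often choose among base stations (BSs) that no single operator controls. This favors user-centric selection. Wang, Dutta, Buccapatnam and Chiang [1] propose such a policy for networks with millimeter wave (mmWave) links, with regret $O(\ln t)$ and $o(\ln t)$ handovers by time $t$. Their analysis concerns one user, and the other users in their experiments arrive and leave exogenously.

When every user selects, one handover changes the throughput of others and may provoke further handovers. Aryafar et al. [2] showed that this process stops if all BSs share capacity by the same standard rule. That leaves the question on which the approach depends: *once users know their channels, can they settle after a moderate number of handovers?*

Long sequences of selfish moves are known in games where each player picks one resource [4]–[6]. They use a badly chosen order of moves, and in several such games a good order is always short [4], [7]. One could therefore hope that random backoff, or a controller that decides who moves next, would suffice. We show that for 802.11-type sharing there are networks on which no order helps.

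Our main contributions are as follows:

- We compile a class of Boolean programs with subroutines into throughput-fair networks. Selfish handovers execute the program correctly in every order (Theorem 1, Section III-B).
- We obtain bounded-degree networks in which one arrival forces $2^{\Omega(N)}$ handovers, even with small estimation errors and hysteresis (Theorem 2, Section III-C).
- We show that predicting the outcome is PSPACE-complete, with at most two BSs per user (Theorem 3, Section III-C).
- We prove a rate-independent upper bound for time-fair sharing, and a nearly matching upper bound for throughput-fair sharing with hysteresis (Theorem 4, Section IV).

To our knowledge, Theorem 2 is the first superpolynomial lower bound for selfish load balancing that holds for all orders of moves. Our lower bounds are worst-case statements about selfish moves. They do not cover a controller that imposes losing moves, or users who make such moves to explore.

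## II. System Model

### A. Sharing Rules

There are $N$ users. User $i$ *hears* a nonempty set of BSs and has a fixed rate $R_{ij}>0$ at each BS $j$ in that set. A *state* associates every user with one BS that it hears. We consider two sharing rules from [2].

Under **time-fair** sharing, user $i$ on BS $j$ receives $R_{ij}/n_j$, where $n_j$ is the number of users on $j$. This is the rule simulated in [1].

Under **throughput-fair** sharing, the users of a BS send equal amounts of data, so a slow user delays all the others [3]. Every user on BS $j$ receives $1/L_j$, where

$$L_j=\sum_{i\text{ on }j}\frac{1}{R_{ij}}. \tag{1}$$

We call $1/R_{ij}$ the *weight* of $i$ on $j$, and $L_j$ the *load*. A user's *cost* at a BS is the load that BS has with the user on it. Each user seeks a low cost. This is exactly selfish load balancing on unrelated machines [4].

### B. Selfish Handovers and Hysteresis

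A *selfish handover* moves one user and strictly raises its throughput. A *run* is a sequence of selfish handovers. An *equilibrium* is a state that admits none, and a run is *complete* if it ends in an equilibrium. For a user who hears two BSs, every selfish handover is a best response.

Under throughput-fair sharing, a selfish handover lexicographically decreases the vector of loads sorted in decreasing order [4]. Hence every run is finite and extends to a complete one.

Switching overhead can be modeled by *hysteresis* $\varepsilon\ge0$: a user moves only if its throughput grows by a factor greater than $1+\varepsilon$. A user acts with *error* $\delta$ if it compares estimates that lie within a factor $1\pm\delta$ of the true throughputs. The errors may vary arbitrarily over time. With errors or hysteresis, a run is complete when no user would move.

## III. Handover Cascades under Throughput-Fair Sharing

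### A. Problem Formulation

A *program* consists of finitely many bits with initial values and finitely many procedures. Each procedure has one of three forms:

1. a *write* $z:=j$, where $z$ is a bit and $j\in\{0,1\}$;
2. a *sequence* $(Q;Q')$, which calls $Q$ and then $Q'$;
3. a *conditional*, which tests a bit and calls $Q_j$ if its value is $j$.

The call graph is acyclic, and every procedure other than the *main* one is a descendant of it. We make the following assumptions:

1. There is at most one write procedure for each pair $(z,j)$.
2. Each bit is tested by at most one conditional.
3. No descendant of a conditional writes the bit that it tests.

A procedure may be called from several places, so a short program can make exponentially many calls. Our goal is a network that executes the program under every order of handovers.

There are two obstacles. First, an overloaded BS can push a user only to a lower cost, so signals travel toward smaller loads, whereas a subroutine must report back to its caller. Second, a user who wants to move may be delayed indefinitely, so its position can carry stale information.

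We overcome the first obstacle by letting a light user block a heavy one. For the second, a caller verifies a condition by placing a *witness* user on a BS. The witness fits only if the condition holds, and it keeps the condition true for as long as it stays.

### B. Network Construction

A *fixed* user hears one BS. Every other user has a *rest* BS and a *work* BS. We identify such a user with a Boolean variable that equals 1 at work. It *rises* ($\uparrow$) when it goes to work and *falls* ($\downarrow$) when it returns.

**Bits.** A bit $z$ has three BSs $Z^0,Z^1,M$ and two users $z^0,z^1$. It has value $j$ when $z^j$ is on $M$ and $z^{1-j}$ is on $Z^{1-j}$.

**Stages.** A *stage* has four BSs $A,B,C,D$ and eight users $a,r,u,w,e,p,b,h$. It is attached to an *input* BS $X$ and a *hub* $H$. The user $w$ is its witness. Once the input is heavily loaded, the stage waits until $w$ fits on $H$ and then moves $h$ to $B$.

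**Procedures.** A procedure $P$ has four BSs $I_P,J_P,U_P,O_P$, two users $p^*,b^*$, and one or two *routes*. We call $I_P$ its input. A route is a list of stages in which the $B$ of each stage is the input of the next. Each route has one further user $m$.

A *call of $Q$* is a pair of consecutive stages. The *request stage* has hub $U_Q$ and an extra user $q$. The *release stage* follows it and has hub $O_Q$. The three forms of procedure are built as follows:

- A sequence has one route, starting at $I_P$ and consisting of its two calls.
- A conditional on $z$ has users $y^0,y^1$ and two routes. Route $j$ starts at $Z^j$ and consists of the call of $Q_j$.
- A write $z:=j$ has a user $f^j$ and one route, starting at $I_P$. The route has two stages, with hubs $Z^j$ and $M$ in that order.

**Weights.** Writes have height 0, and any other procedure has height one more than the highest procedure it calls. Put $\lambda_P=1000(1+\text{height of }P)$.

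List the procedures by nonincreasing height. Replace each $P$ in the list by $I_P$, then its stages in route order, then $J_P$. Let $K$ be the length of the resulting list and put $\Lambda=5000K$. Give its entries the decreasing *levels*

$$\Lambda+1000K,\ \ldots,\ \Lambda+2000,\ \Lambda+1000.$$

We write $\ell(\cdot)$ for a level. Within a stage of $P$, $\ell$ denotes the level of the stage and $\lambda=\lambda_P$. The hubs have thresholds

$$\theta_{U_Q}=\lambda_Q+130,\qquad \theta_{O_Q}=\lambda_Q+300,\qquad \theta_{Z^j}=13,\qquad \theta_M=1089. \tag{2}$$

Each $A$ has a fixed user of weight $\lambda+200$. Each $B$ and $U_P$ has one of weight $\lambda+100$, and each $O_P$ has one of weight $\lambda+300$. Table I lists the other users.

| User | Rest BS (weight) | Work BS (weight) |
|---|---|---|
| $a$ | $X$ (1) | $A$ (160) |
| $r$ | $A$ (1) | $C$ ($\ell+150$) |
| $u$ | $C$ (1) | $D$ (100) |
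| $w$ | $D$ ($\lambda$) | $H$ ($\lambda+99-\theta_H$) |
| $e$ | $C$ (1) | $D$ ($\ell+40$) |
| $p$ | $D$ (1) | $B$ (30) |
| $b$ | $B$ (200) | $O_P$ (4) |
| $h$ | $A$ ($\ell-\lambda-200$) | $B$ ($\ell-\lambda-98$) |
| $q$ | $C$ (1) | $I_Q$ ($\ell(I_Q)$) |
| $m$ | last $B$ of its route (1) | $J_P$ ($\ell(J_P)$) |
| $p^*$ | $J_P$ (1) | $U_P$ (30) |
| $b^*$ | $U_P$ (200) | $O_P$ (4) |
| $y^j$ | $I_P$ (1) | $Z^j$ ($\ell(I_P)-5$) |
| $f^j$ | $I_P$ (1) | $Z^j$ (12) |
| $z^j$ | $Z^j$ (2170) | $M$ (1089) |

TABLE I: Users and Weights

Initially all users are at rest, except that $z^j$ is at work when bit $z$ has initial value $j$. Then a *newcomer* arrives. It is a fixed user of weight $\ell(I_{\rm main})$ on the input of the main procedure.

**Theorem 1.** *For a program with $s$ bits and procedures in total that satisfies the assumptions of Section III-A, this throughput-fair network has $O(s)$ users and positive integer weights $O(s)$. It is in equilibrium before the newcomer arrives. Every complete run after the arrival*

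*i) contains at least one handover for each call in the execution of the program, and*

*ii) ends with every bit holding the value that the program gives it.*

*In every reachable state, the two costs of each non-fixed user differ by at least 1.*

*Proof (Sketch):* Comparing costs reduces the game to Boolean rules. A request stage raises the input of $Q$ and cannot pass until $b^*$ has left $U_Q$, which certifies that $Q$ has finished. The release stage cannot pass until all users $b,b^*$ have left $O_Q$, which certifies that $Q$ has been reset. Every call therefore starts afresh. Finally, some user can always move until the main procedure finishes. See Appendix A for the full proof. ■

### C. Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $n\ge1$, some throughput-fair network with $N=47n+29$ users has the following properties.*

*i) Each user hears at most two BSs, each BS is heard by at most eight users, and all weights are integers between 1 and $N/c$.*

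*ii) From an equilibrium of the first $N-1$ users, the arrival of the last user forces at least $2^n$ handovers in every complete run.*

*iii) The same holds if users act with error at most $c/N$ and hysteresis at most $c/N$.*

**Theorem 3.** *Given a throughput-fair network, a state, a user and a BS, it is PSPACE-complete to decide whether some complete run ends with that user on that BS. Hardness holds even if each user hears at most two BSs, weights are integers written in unary, and all complete runs agree on the answer. Hence computing any equilibrium reachable from a given state is PSPACE-hard.*

*Proof (Sketch):* Use the program $P_k=(P_{k-1};P_{k-1})$. For Theorem 2, $P_0$ is a single write. For Theorem 3, it performs one step of a space-bounded computation. See Appendix B. ■

**Remark 1.** *Theorem 2.iii also covers arbitrary perturbations of the rates by factors $1\pm c/N$. The cascade therefore depends neither on ties nor on exponentially precise rates.*

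## IV. Performance Limits

### A. Upper Bounds

**Theorem 4.** *i) Under time-fair sharing, suppose each user hears at most $d$ BSs and each BS is heard by at most $\Delta\ge2$ users. For all rates, every run has length at most*

$$N\left(d-1+d^2\Delta^d\ln\Delta\right). \tag{3}$$

*ii) Under throughput-fair sharing, suppose all weights are at least 1 and all loads, in every state, are at most $\kappa$. With hysteresis $\varepsilon\in(0,1]$ and no estimation error, every run has length at most*

$$2N\kappa^{\lceil \ln(2\kappa)/\ln(1+\varepsilon)\rceil}=N\exp\!\left(O\!\left(\varepsilon^{-1}\ln^2(2\kappa)\right)\right). \tag{4}$$

The proof is in Appendix C.

Part i shows that the sharing rule causes the cascade. If we keep the users and rates of Theorem 2 and change only to time-fair sharing, every run has length $O(N)$.

Part ii shows how far hysteresis helps. For small $\varepsilon$, take disjoint copies of the network of Theorem 2 with $n=\Theta(1/\varepsilon)$, each with its newcomer. Then $\kappa=O(1/\varepsilon)$, and every complete run has $N\,2^{\Omega(1/\varepsilon)}$ handovers. In this regime, the exponent in (4) is optimal up to a factor $O(\ln^2(1/\varepsilon))$.

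### B. Consequences for Learning

Let the *network regret* in a slot be the sum, over users, of the largest throughput gain available from a unilateral move. Suppose at most one handover occurs per slot.

In the network of Theorem 2, loads are integers of size $O(N)$, so every available gain is $\Omega(1/N^2)$. Any policy covered by Theorem 2.iii therefore accumulates network regret $\Omega(t/N^2)$ by each time $t<2^n$ after the arrival. No bound of the form $\mathrm{poly}(N)\ln t$ holds for such policies, even when their estimates are exact.

## V. Related Work

**Learning with Switching Costs:** Agrawal, Hegde and Teneketzis [10] showed that a single learner can make switching costs negligible relative to logarithmic regret. Wang et al. [1] adapt their block schedule to Markovian channels, and Hira et al. [11] study rarely switching learners with hidden states. Our lower bound comes from the interaction of users and remains after learning is over.

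**RAT Selection and Load Balancing:** Aryafar et al. [2] introduced RAT selection games and studied their convergence and efficiency. Even-Dar, Kesselman and Mansour [4] proved convergence on unrelated machines, with exponential upper bounds. They and Feldmann et al. [5] exhibit long runs on identical machines, where short runs also exist. Ackermann, Röglin and Vöcking [6] give superpolynomial best-response sequences in weighted games with small weights. An equilibrium can be computed in polynomial time for identical machines with assignment restrictions [12].

**Unweighted Congestion Games:** When each player picks one resource and costs are common to all players, every run has polynomial length [8]. With player-specific costs, which include time-fair sharing, a short run to equilibrium always exists [7]. Ackermann and Röglin [9] study random orders in that class. Theorem 2 shows that short runs need not exist under throughput-fair sharing. Theorem 4.i builds on the potential for linear player-specific costs in [13].

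**Local Search:** Instances on which every improving path is exponentially long, and PSPACE-hardness of reachable local optima, are classical for Max-Cut [14] and general congestion games [15]. Exponential bounds are also known for Max-Cut at degree four [16]. Those congestion games let a player use several resources at once. Our users occupy one resource each, and the cost is simply its load.

**Asynchronous Circuits:** We borrow the request-and-release discipline, and the principle that transitions must be acknowledged, from delay-insensitive circuit design [17], [18].

## VI. Conclusion

Under throughput-fair sharing, selfish handovers can carry out polynomial-space computations, and one arrival can force exponentially many of them in every order. Under time-fair sharing, networks of bounded degree always settle after linearly many. We have not determined the complexity of finding an equilibrium that need not be reachable by selfish moves, nor the length of cascades in typical deployments.

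## APPENDIX

### A. Proof of Theorem 1

A BS is *high* if its load is at least $\Lambda$, and *low* otherwise. The hub of a witness $w$ is *vacant* if the users on it other than $w$ have total weight at most $\theta_H$. A state is *legal* if:

- (L1) In each stage, $e=1$ implies $w=1$, and $h=1$ implies $b=1$.
- (L2) The hub of every witness at work is vacant.
- (L3) Each $I_P$ holds at most one user $q$, and each $J_P$ at most one user $m$.
- (L4) Each $M$ holds at least one of $z^0,z^1$, and $y^j=1$ implies $z^j=1$ and $f^j=0$.

A user $y^j$ or $f^j$ that does not exist counts as 0. The initial state is legal, with or without the newcomer.

In a legal state, $B,C,D,J_P,Z^j$ are high exactly when they hold $h,r,e,m,y^j$, respectively. The input $I_P$ is high exactly when it holds a user $q$ or the newcomer. By (2), a hub is vacant exactly when it holds no other witness and:

- for $U_Q$, the user $b^*$ is away;
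- for $O_Q$, no user $b$ or $b^*$ is present;
- for $Z^j$, neither $z^j$ nor $y^j$ is present;
- for $M$, only one of $z^0,z^1$ is present.

The load of a hub, excluding $w$, lies in $[\theta_H-30,\theta_H]$ if it is vacant and is at least $\theta_H+4$ otherwise.

| User | Rises if and only if | Falls if and only if |
|---|---|---|
| $a,u,p,p^*$ | its rest BS is high | its rest BS is low |
| $r$ | $a=1$ and $h=0$ | $a=0$ or $h=1$ |
| $w$ | $u=1$ and its hub is vacant | $u=e=0$ |
| $e$ | $r=w=1$ | $r=0$ |
| $b$ | $p=1$ and $O_P$ holds no witness | $p=h=0$ |
| $h$ | $a=b=1$ | $a=0$ |
| $b^*$ | $p^*=1$ and $O_P$ holds no witness | $p^*=0$ and $U_P$ holds no witness |
| $q,m,f^j$ | its rest BS is high and its work BS is low | its rest BS is low |
| $y^j$ | $I_P$ is high and $Z^j$ holds no $z^j$, $f^j$ or witness | $I_P$ is low |
| $z^j$ | $f^j=1$ and $M$ holds no witness | $z^{1-j}=1$ and $Z^j$ holds no $y^j$, $f^j$ or witness |

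TABLE II: Selfish Handovers in Legal States

**Lemma 1.** *In a legal state, the selfish handovers are exactly those in Table II, and every other move strictly raises the mover's cost. Selfish handovers preserve legality.*

*Proof:* Table III is obtained by adding weights from Table I. We use three facts: distinct levels differ by at least 1000, a caller's $\lambda$ exceeds its callee's by at least 1000, and $O_P$ holds at most five users $b,b^*$. In the row for $a$, a low input $Z^j$ gives cost at most 2183, and a conditional has $\lambda\ge2000$.

| User | Cost at rest BS | Cost at work BS |
|---|---|---|
| $a$ | $\le\lambda+331$ if $X$ is low; $\ge\ell+995$ if high | $[\lambda+360,\ \ell+161]$ |
| $r$ | $\ell+161$ if $a=1,h=0$; else $\le\ell+1$ | $[\ell+150,\ \ell+153]$ |
| $u$ | $\le3$ if $r=0$; else $[\ell+151,\ \ell+153]$ | $[100,\ \ell+141]$ |
| $e$ | as for $u$ | $[\ell+40,\ \ell+141]$ if $w=1$; else $\ge\ell+1040$ |
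| $w$ | $\lambda+100u+\{0,1\}$ if $e=0$; else $>\ell$ | $[\lambda+69,\ \lambda+99]$ if vacant; else $\ge\lambda+103$ |
| $p$ | $\le\lambda+101$ if $e=0$; else $\ge\ell+41$ | $[\lambda+130,\ \ell+33]$ |
| $b$ | $\lambda+300+30p+\{0,1\}$ if $h=0$; else $>\ell$ | $[\lambda+304,\ \lambda+320]$ if no witness is there; else $>\lambda+1000$ |
| $h$ | $\ell+160a+\{0,1\}$ | $[\ell+2,\ \ell+33]$ if $b=1$; else $\ge\ell+202$ |
| $q$ | as for $u$ | $\ell(I_Q)+\{0,1,2\}$ if no other $q$ is there; else $\ge2\Lambda$ |
| $m$ | $\le\lambda+331$ if $B$ is low; else $[\ell+3,\ \ell+33]$ | $\ell(J_P)+\{0,1\}$ if no other $m$ is there; else $\ge2\Lambda$ |
| $p^*$ | 1 if $J_P$ is low; else $>\Lambda$ | $[\lambda+130,\ \Lambda)$ |
| $b^*$ | $\lambda+300+30p^*$ if no witness is there; else $>\lambda+1000$ | as for $b$ |
| $y^j$ | $\le2$ if $I_P$ is low; else $\ell(I_P)+\{1,2\}$ | $\ell(I_P)-\{4,5\}$ if no $z^j$, $f^j$ or witness is there; else $\ge\ell(I_P)+7$ |
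| $f^j$ | as for $y^j$ | $[12,\ 2183]$ if $y^j=0$; else $>\ell(I_P)+1000$ |
| $z^j$ | $2170+12f^j+\{0,1\}$ if no $y^j$ or witness is there; else $>3000$ | $\le1099$ if $z^{1-j}=0$; else 2178, or 2188 with a witness there |

TABLE III: Costs in Legal States

Comparing the two entries of each row gives Table II. All comparisons are strict.

The conditions in Table II directly preserve (L1), (L3) and (L4). For (L2), a witness enters only a vacant hub. While it stays, the users that could end the vacancy are $b,b^*,y^j,z^j$ and other witnesses, and Table II bars each of them from entering. ■

By Lemma 1, the initial state without the newcomer is an equilibrium, and all reachable states are legal. Since costs are integers, the last claim of Theorem 1 follows. The bounds on size and weights are immediate from the construction.

Below, $\alpha\prec\beta$ means that event $\beta$ cannot occur until $\alpha$ has occurred.

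**Lemma 2.** *Suppose the users $a,r,e,p,b,h$ of a stage are at rest. They stay at rest while $X$ is low. Suppose $X$ goes high, does not fall before $h$ rises, and does not rise a second time. Then each of the six users rises at most once and falls at most once, and*

$$a{\uparrow}\prec r{\uparrow}\prec e{\uparrow}\prec p{\uparrow}\prec b{\uparrow}\prec h{\uparrow}\prec r{\downarrow}\prec e{\downarrow}\prec p{\downarrow}\prec b{\downarrow}, \tag{5}$$

$$X{\downarrow}\prec a{\downarrow}\prec h{\downarrow}\prec b{\downarrow}. \tag{6}$$

*The hub is vacant when $e$ rises.*

*Proof:* Each of $r,e,p,b,h$ can rise only while its predecessor in (5) is at work. Before $h$ rises, $a$ cannot fall. Hence neither can $r$, $e$, $p$ or $b$.

Afterwards, $a$ falls only after $X$ does, $h$ falls only after $a$ does, and neither can rise again. Thus the condition "$a=1$ and $h=0$" never holds after $h{\uparrow}$. So $r$ falls at most once and never rises again. The same follows in turn for $e$, $p$ and $b$. The fall of $b$ also requires $h=0$.

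Finally, $e$ rises only while $w=1$, and (L2) applies. ■

The *core users* of a procedure are the users $a,r,e,p,b,h$ of its stages and its users $q,m,y^j,p^*,b^*$. The procedure is *clear* if its input is low and its core users are at rest. It then stays clear until its input goes high. It *finishes* when its $b^*$ rises.

The memory is *settled* if, for each bit, there is a $j$ with $z^j=1$ and $z^{1-j}=f^{1-j}=0$. No user $z^j$ can move in a settled memory.

**Lemma 3.** *Suppose $P$ and its descendants are clear, the memory is settled, and all writes have low input. Let $I_P$ then go high. Consider any continuation in which*

- *$I_P$ does not fall before $P$ finishes and does not rise a second time, and*
- *no user $q$ outside $P$ and its descendants moves, except to lower $I_P$.*

*Then the following hold.*

*a) Calls begin, by moves $q{\uparrow}$, in the order of the execution of $P$. Each begins only after every earlier call that does not enclose it has finished and become clear.*

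*b) $P$ finishes only after all its calls. From then on its descendants are clear, and the memory is settled and holds the result of executing $P$.*

*c) If $P$ has finished and $O_P$ holds no user $b$ or $b^*$, then $P$ is clear.*

*Proof:* We use induction on height.

*The route.* If $P$ is a conditional on $z$, no write of $z$ is a descendant of $P$. The inputs of those writes therefore stay low, and $z$ keeps its value $j$. Only $y^j$ can rise, and it falls only after $I_P$ does. So for every form of $P$, just one route is used.

No $h$ on that route can fall before $I_P$ does. Also, $b^*$ can rise only after $p^*$, $m$ and every $h$ on the route have risen. Hence Lemma 2 applies to each stage of the route in order, and

$$m{\uparrow}\prec p^*{\uparrow}\prec b^*{\uparrow}\prec I_P{\downarrow}\prec m{\downarrow}\prec p^*{\downarrow}\prec b^*{\downarrow}. \tag{7}$$

When $P$ finishes, $b^*$ and every $b$ on the route are on $O_P$. If none is there later, all have fallen. By (5)–(7), $I_P$ is then low and all core users are at rest, except possibly the users $q$. For a conditional, this includes $y^j$, whose fall precedes that of the first $a$. We show next that every $q$ is at rest when $P$ finishes and stays there, which proves c.

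*A call of $Q$.* When its request stage starts, $Q$ and its descendants are clear and the memory is settled. This holds by hypothesis for the first call, and by the present argument for the second.

The $b^*$ of $Q$ is on $U_Q$, so the $e$ of the request stage cannot rise until $Q$ finishes. This requires $q{\uparrow}$. The user $q$ can fall only after $r{\downarrow}$, hence by (5) only after $Q$ finishes. It cannot then rise again.

Until the $h$ of the release stage rises, no other $q$ of $P$ moves. The descendants of $P$ that are neither $Q$ nor its descendants receive no input and stay clear. The induction hypothesis therefore applies to $Q$ throughout this period.

The $e$ of the release stage rises after $Q$ has finished, at a moment when $O_Q$ is vacant. By b and c for $Q$, at that moment $Q$ and its descendants are clear, $q$ is at rest, and the memory holds the result of the call. This remains so until the next call begins. We obtain a–c for sequences and conditionals.

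*A write $z:=j$.* There are no calls, and no other bit can change. The user $f^{1-j}$ cannot rise. If the old value is $j$, neither user of the bit can move, and we are done.

Otherwise, $z^j$ enters $M$ only after $f^j$ rises. Both stay at work while $I_P$ is high. The first stage passes only after $Z^j$ is vacant, so $z^j$ is on $M$ by then. The second stage passes only after $M$ is subsequently vacant, so $z^{1-j}$ has left $M$. That move requires $f^{1-j}=0$, and hence $z^{1-j}$ cannot return. The memory is settled with value $j$. ■

**Lemma 4.** *No state reached after the arrival and before the main procedure finishes is an equilibrium.*

*Proof:* Lemma 3 applies to the main procedure, whose input stays high. Suppose such a state is an equilibrium. Call a procedure *running* if its input is high and its current call has not finished. By Lemma 3, the running procedures form a chain of nested calls. Let $P$ be the innermost.

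In equilibrium, $r=1$ exactly when $a=1$ and $h=0$. By Lemma 2, this can hold only in the current stage of a running procedure. Wherever $r=0$, Table II gives $u=e=0$ and then $w=0$. Each running ancestor of $P$ is in a request stage whose callee has not finished, so its witness is at rest by (L2). Thus the only witness that can be at work belongs to the current stage of $P$. Also, a user $f^j$ or $y^j$ is at work only if the input of its procedure is high.

If $P$ is a conditional whose bit has value $j$, it follows that nothing blocks $y^j$, so $y^j=1$. Hence for every form of $P$, the first input on its route is high. If every $h$ on the route is at work, Table II forces $m=p^*=b^*=1$, although $P$ has not finished.

Otherwise, take the first stage with $h=0$. There $a=r=u=1$. We claim that its hub is vacant.

- In a request stage for $Q$, Table II forces $I_Q$ to be high. Since $Q$ is not running, it has finished, so $U_Q$ is vacant.
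- In a release stage for $Q$, the preceding $q$ is at rest and $I_Q$ is low. Table II then forces all core users of $Q$ to rest, so $O_Q$ is vacant.
- In a write $z:=j$, no ancestor tests $z$, so $y^0=y^1=0$. Table II gives $f^j=1$ and $f^{1-j}=0$. In the first stage, no witness is on $M$, so $z^j=1$ and $Z^j$ is vacant. In the second stage, $z^j=1$ and nothing blocks the fall of $z^{1-j}$, so $M$ is vacant.

Table II now forces $w=e=p=b=h=1$ in turn, a contradiction. ■

By Lemma 4, the main procedure finishes in every complete run. Lemma 3 then gives Theorem 1.i and 1.ii. ■

### B. Proofs of Theorems 2 and 3

*Proof of Theorem 2:* Let $P_0$ be the write $z:=0$, let $P_k=(P_{k-1};P_{k-1})$, and take $P_n$ as the main procedure. Its execution makes $2^{n+1}-2\ge2^n$ calls, so Theorem 1 gives ii.

A stage has ten users, counting its two fixed ones. A sequence therefore has $40+2+5=47$ users, and the write has $20+1+5=26$. The bit and the newcomer add three, so $N=47n+29$. The BSs heard by the most users are the $O_P$, with one fixed user, at most five users $b,b^*$, and at most two witnesses. All weights are $O(n)$. This proves i.

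All costs are integers of size $O(N)$, and a user's two costs differ in every reachable state. The ratio of the larger to the smaller is therefore $1+\Omega(1/N)$. For a small enough absolute constant $c$, errors and hysteresis of at most $c/N$ change no decision. The runs are then the same, which proves iii. ■

*Proof of Theorem 3:* A run can be guessed one move at a time in polynomial space, so the problem is in PSPACE by Savitch's theorem.

For hardness, take a polynomial-space machine that always halts, together with its input. Encode its configurations by $n$ bits, with the first bit indicating acceptance. Let $F$ be a polynomial-size circuit of two-input NAND gates that computes the next configuration and fixes halting ones. We may assume that all outputs of $F$ are gates. The machine accepts exactly when the first bit is 1 after $2^n$ iterations of $F$.

Give each input node and gate of $F$ one program bit for every use of its value, including uses as an output, and one spare bit. Let $\mathrm{Set}(g,j)$ write $j$ to all bits of node $g$, using nested sequences. A gate $g$ whose two input bits are $v,v'$ is evaluated by

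$$\textbf{if } v \textbf{ then } \big(\textbf{if } v' \textbf{ then } \mathrm{Set}(g,0) \textbf{ else } \mathrm{Set}(g,1)\big) \textbf{ else } \mathrm{Set}(g,1).$$

Let $P_0$ evaluate the gates in topological order and then copy each output to the corresponding input node, using one conditional per output. Put $P_k=(P_{k-1};P_{k-1})$ and take $P_n$ as main. Initialize the input nodes to the starting configuration.

This program has polynomial size. Each bit is tested at most once in its text, and the descendants of a conditional write only bits of a different node. The assumptions of Section III-A therefore hold. Let $z$ be the spare bit of the first input node. By Theorem 1, every complete run ends with $z^1$ on $M$ if the machine accepts, and none does otherwise. ■

### C. Proof of Theorem 4

*Proof of 4.i:* Consider a handover of user $i$ from BS $j$ to BS $k$. Let $x$ be the number of users on $j$ before it, and $x'$ the number on $k$ after it. Call $\ln(x/x')$ its *score*. The score equals the decrease in

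$$\Psi=\sum_j\ln(n_j!),$$

and $0\le\Psi\le N\ln\Delta$. The scores of a run therefore sum to at most $N\ln\Delta$.

By erasing loops, partition the moves of each user into cycles of at most $d$ moves and one path of at most $d-1$ moves. Every move satisfies $R_{ik}/x'>R_{ij}/x$. Multiplying around a cycle cancels the rates and gives $\prod x>\prod x'$. Both products are positive integers at most $\Delta^d$. The cycle thus has total score

$$\ln\frac{\prod x}{\prod x'}\ \ge\ 1-\frac{\prod x'}{\prod x}\ \ge\ \Delta^{-d}.$$

Each path move has score at least $-\ln\Delta$. Hence there are at most $Nd\Delta^d\ln\Delta$ cycles, and (3) follows.

*Proof of 4.ii:* Put $\nu=\lceil\ln(2\kappa)/\ln(1+\varepsilon)\rceil$ and $\Phi=\sum_jL_j^\nu$, so that $0\le\Phi\le N\kappa^\nu$. Suppose a user leaves a BS of load $L$. Its weight there is at least 1, so that term of $\Phi$ falls by at least

$$L^\nu-(L-1)^\nu\ge L^{\nu-1}.$$

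The new load of the destination is below $L/(1+\varepsilon)$, so its term grows by at most $L^\nu/(2\kappa)\le L^{\nu-1}/2$. Each handover therefore lowers $\Phi$ by at least $1/2$, and (4) follows. ■
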